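\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}
\def\r{{\bf r}}\def\m{{\bf m}}\def\zero{{\bf 0}}
\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}
\def\F{{\bf F}}\def\G{{\bf G}}\def\H{{\bf H}}\def\I{{\bf I}}
\def\J{{\bf J}}\def\L{{\bf L}}\def\N{{\bf N}}\def\P{{\bf P}}
\def\Q{{\bf Q}}\def\R{{\bf R}}\def\S{{\bf S}}\def\T{{\bf T}}
\def\Sig{{\bf \Sigma}}\def\Gam{{\bf \Gamma}}\def\Lam{{\bf \Lambda}}
\def\Del{{\bf \Delta}}\def\PP{{\bf \Pi}}
\def\eps{\boldsymbol{\varepsilon}}
\def\Nor{\mathcal{N}}\def\E{{\rm E}}

\begin{document}
\title{A short derivation of fast exact Bayesian filters\\ for linear and Gaussian models with jumps}
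\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petetin and Desbouvries embedded every linear and Gaussian Jump Markov State Space System (JMSS) in an explicit class of models with the same state transition and the same likelihood. They showed that when the parameters solve one matrix equation, the optimal Bayesian estimate can be computed exactly in linear time. We give a short and self-contained proof of this result, including the characterization of the class and the choice of the model closest to the JMSS in Kullback-Leibler Divergence (KLD). We write each model as a regression of the current noises on the previous observation noise. The class is then obtained from the mean and the covariance of one equation, and the KLD from a ratio of determinants. The filter is a single linear recursion on an unnormalized moment matrix.
\end{abstract}

\section{Introduction}

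\subsection{Background}

\IEEEPARstart{L}{et} $\x_k\in\mathbb{R}^m$ be a hidden state, $\y_k\in\mathbb{R}^p$ an observation and $r_k\in\{1,\dots,K\}$ a hidden regime, for $k\geq 0$. We write $\z_k$ for the column vector $(\x_k,\y_k)$, $\x_{0:k}$ for $(\x_0,\dots,\x_k)$, and $\Nor(\x;\m;\P)$ for the probability density function (pdf) of the Gaussian law $\Nor(\m;\P)$ at $\x$. All covariance matrices which define a model are positive definite. The filtering problem is to compute
\begin{equation}
\Phi_k=\E(\varphi(\x_k)|\y_{0:k}),\qquad \varphi(\x)=\x\ \text{ or }\ \varphi(\x)=\x\x^T .
\end{equation}

In the linear and Gaussian JMSS, denoted by $p^1$, the regimes form a Markov chain, and given the regimes
\begin{equation}
\label{jmss}
\x_k=\F_k(r_k)\x_{k-1}+\u_k,\qquad \y_k=\H_k(r_k)\x_k+\v_k .
\end{equation}
Here $\x_0\sim\Nor(\m_0(r_0);\P_0(r_0))$, the $\u_k\sim\Nor(\zero;\Q_k(r_k))$ and the $\v_k\sim\Nor(\zero;\R_k(r_k))$ are all independent. Following \cite{PD}, we call the two pdfs
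\begin{align}
f_{k|k-1}(\x_k|\x_{k-1},r_k)&=\Nor(\x_k;\F_k(r_k)\x_{k-1};\Q_k(r_k)),\\
g_k(\y_k|\x_k,r_k)&=\Nor(\y_k;\H_k(r_k)\x_k;\R_k(r_k))
\end{align}
the physical properties of the system.

The filtering pdf of the JMSS is a mixture with one Gaussian component per regime path. A first family of methods approximates this mixture, by merging components \cite{IMM} or by sampling paths \cite{DGK}. A second one changes the model. Pieczynski \cite{P11} introduced switching models in which $\Phi_k$ can be computed exactly, and Gaussian models of this kind which are close to the JMSS were studied in \cite{DP,ABDP}. Finally, Petetin and Desbouvries \cite{PD} (see also \cite{PD14}) used Pairwise Markov Chains (PMC) \cite{P03} to build models $p^2$ such that
\begin{enumerate}
\item $p^2(\x_k|\x_{k-1},r_k)=f_{k|k-1}(\x_k|\x_{k-1},r_k)$;
\item $p^2(\y_k|\x_k,r_k)=g_k(\y_k|\x_k,r_k)$;
\item the exact value of $\Phi_k$ is obtained in a number of operations linear in $k$.
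\end{enumerate}
Their main result describes a class of PMC models which satisfy 1) and 2), and gives a matrix equation under which 3) also holds. They complete it by minimizing the KLD to the JMSS.

\subsection{Contributions}

The proof in \cite{PD} has four stages. The description of the class is imported from \cite[Appendix B]{PD13}. Invariance properties are then deduced from it by Gaussian integration. The filter, made of four coupled recursions, relies on the Markov property of $(\y_k,r_k)$, quoted from \cite{P11}, and on further conditional independence relations. Last, the KLD is split over the regimes, over time and between $\y_k$ and $\x_k$, which leaves a matrix equation to be solved.

We prove the same statements from three observations.
\begin{itemize}
\item Every linear and Gaussian PMC is a regression of $(\u_k,\v_k)$ on $(\x_{k-1},\v_{k-1})$. The mean and the covariance of this regression give the class, and one induction gives both the physical and the invariance properties.
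\item The four recursions all come from one linear recursion, which is the forward equation integrated against a quadratic function. No conditional independence relation has to be established.
\item In the same noise coordinates, the quadratic terms of the log-likelihood ratio cancel in expectation. Only a determinant remains, and its maximizer is read off after one block elimination.
\end{itemize}
Apart from elementary properties of Gaussian vectors, we only use the textbook facts of Appendix \ref{app-lemma}. We also obtain the value of the KLD, and we show that the minimizer is unique and has a positive definite covariance matrix. In \cite{PD} this last point is checked only in a scalar example.

The models, the filter and the optimal parameter are those of \cite{PD}, and several of our tools are borrowed. Regression on the previous observation noise is the device of Bryson and Henrikson \cite{BH} for colored noise. Our induction is a version for random variables of the one in \cite[Appendix B]{PD}, arranged so that it does not presuppose the description of the class. The mechanism behind exact filtering, namely that the regime weights do not involve the hidden state, is that of \cite{P11}. Unnormalized moments of switching linear systems were used in \cite{EDS}, and our recursion has the form of the coupled second moment equations of \cite{CFM}. Statement numbers refer to the arXiv version of \cite{PD}. We have not consulted the appendix of \cite{PD13}, which may overlap with our proof of the converse in Proposition \ref{prop-class}.

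Section \ref{sec-class} describes the class in the absence of jumps. Section \ref{sec-jumps} restores the jumps, derives the filter and minimizes the KLD. Section \ref{sec-example} treats the scalar case. The three propositions are proved in the appendices.

\section{PMC models with prescribed physical properties}
\label{sec-class}

In this section there is a single regime, and time runs over a finite or infinite horizon.

\subsection{PMC models in noise coordinates}

A linear and Gaussian PMC model $p^2$ is defined by a Gaussian vector $\z_0$ and by
\begin{equation}
\label{pmc}
\z_k=\B_k\z_{k-1}+\eps_k,\qquad \eps_k\sim\Nor(\zero;\Sig_k)\ \text{ independent of }\z_{0:k-1}.
\end{equation}
The system \eqref{jmss} is the case $\B_k=[\L_k\ \ \zero]$, $\Sig_k=\Gam_k$, where
\begin{equation}
\L_k=\begin{bmatrix}\F_k\\ \H_k\F_k\end{bmatrix},\qquad
\Gam_k=\begin{bmatrix}\Q_k&\Q_k\H_k^T\\ \H_k\Q_k&\S_k\end{bmatrix},\qquad
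\S_k=\R_k+\H_k\Q_k\H_k^T .
\end{equation}
In any model \eqref{pmc} we can \emph{define} $\u_k=\x_k-\F_k\x_{k-1}$, $\v_k=\y_k-\H_k\x_k$ and
\begin{equation}
\label{w}
\w_k=\z_k-\L_k\x_{k-1}=\begin{bmatrix}\I&\zero\\ \H_k&\I\end{bmatrix}\begin{bmatrix}\u_k\\ \v_k\end{bmatrix}.
\end{equation}
The matrix in \eqref{w} is invertible, so $\w_k$ has covariance $\Gam_k$ if and only if $(\u_k,\v_k)$ has covariance ${\rm diag}(\Q_k,\R_k)$.

Any matrix $\B_k$ can be written in exactly one way as $[\L_k+\Del_k-\G_k\H_{k-1}\ \ \ \G_k]$, where $\G_k$ consists of its last $p$ columns. Then \eqref{pmc} becomes
\begin{equation}
\label{key}
\w_k=\Del_k\x_{k-1}+\G_k\v_{k-1}+\eps_k .
\end{equation}

\subsection{The constrained class}

Given $\theta=\{\G_k\}_{k\geq1}$, let $p^{2,\theta}$ be the model \eqref{pmc} with initial pdf $p^1(\z_0)$ and
\begin{equation}
\label{class}
\B_k=[\L_k-\G_k\H_{k-1}\ \ \ \G_k],\qquad
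\Sig_k=\Gam_k-\G_k\R_{k-1}\G_k^T,\qquad
\G_k=\begin{bmatrix}\F_k^2\\ \H_k^2\end{bmatrix}.
\end{equation}
Here $\F_k^2$ is $m\times p$ and $\H_k^2$ is $p\times p$ (the superscripts are labels). We call $\theta$ \emph{admissible} if every $\Sig_k$ is positive definite. Written block by block, \eqref{class} is \cite[eqs. (28)--(32)]{PD}. The following result is proved in Appendix \ref{app-class}.

\begin{proposition}
\label{prop-class}
For every admissible $\theta$ and every $k$, $p^{2,\theta}(\x_{0:k},\y_k)=p^1(\x_{0:k},\y_k)$. In particular, $p^2=p^{2,\theta}$ satisfies
\begin{equation}
\label{constraints}
p^2(\x_0)=p^1(\x_0),\qquad p^2(\x_k|\x_{k-1})=f_{k|k-1}(\x_k|\x_{k-1}),\qquad p^2(\y_k|\x_k)=g_k(\y_k|\x_k)
\end{equation}
for all $k$. Conversely, let the $\F_k$ be invertible. If a model \eqref{pmc} satisfies \eqref{constraints} for every value of $\m_0$, with matrices $\B_k$ and $\Sig_k$ which do not depend on $\m_0$, then it is one of the models $p^{2,\theta}$.
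\end{proposition}

\subsection{Discussion}

The hypotheses of the converse are those of \cite[Section II-A and Proposition 1]{PD}. They are not repeated in the version with jumps \cite[Proposition 5]{PD}, but the one on $\m_0$ cannot be omitted, even for $K=1$.

To see this, take $m=p=1$, $m_0=0$ and all other parameters equal to $1$. In \eqref{jmss}, replace $v_1$ by $(x_0-u_1)/2+\eta$, where $\eta\sim\Nor(0;1/2)$ is independent of $x_0$ and of the other noises. We get a model \eqref{pmc} in which $v_1\sim\Nor(0;1)$ is independent of $x_1=x_0+u_1$, so \eqref{constraints} holds. Yet ${\rm Cov}(v_1,x_0)=1/2$, whereas this covariance is zero in every $p^{2,\theta}$.

\section{Exact filtering in constrained PMC models with jumps}
\label{sec-jumps}

\subsection{Restoring the jumps}

A conditional linear and Gaussian PMC model has pdf
\begin{equation}
\label{cpmc}
p^2(\z_{0:k},\r_{0:k})=p^1(r_0)\,p^2(\z_0|r_0)\prod_{i=1}^k p^1(r_i|r_{i-1})\,\Nor(\z_i;\B_i(\r_{i-1:i})\z_{i-1};\Sig_i(\r_{i-1:i})),
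\end{equation}
where $p^2(\z_0|r_0)$ is Gaussian. From now on regime arguments are left implicit. The matrices $\F_k,\Q_k,\H_k,\R_k$ are taken at $r_k$, so that $\H_{k-1},\R_{k-1}$ are taken at $r_{k-1}$, and $\G_k$ may depend on $\r_{k-1:k}$. Regime paths of probability zero are disregarded. With this convention, \eqref{class} and the initial pdf $p^1(\z_0|r_0)$ define a model \eqref{cpmc}, which we still denote by $p^{2,\theta}$.

Given a path $\r_{0:n}$, model \eqref{cpmc} is a model \eqref{pmc}, and for $k\leq n$ the law of $\z_{0:k}$ involves only $\r_{0:k}$. Applying Proposition \ref{prop-class} to each path gives \cite[Proposition 5]{PD} and the invariance properties of \cite[Proposition 6]{PD}.

\begin{corollary}
\label{cor-class}
For every admissible $\theta$ and every $k$,
\begin{equation}
\label{invariance}
p^{2,\theta}(\x_{0:k},\y_k,\r_{0:k})=p^1(\x_{0:k},\y_k,\r_{0:k}).
\end{equation}
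Hence $p^{2,\theta}$ satisfies \eqref{constraints} conditionally on $\r_{0:k}$, as well as requirements 1) and 2). Conversely, let the $\F_k$ be invertible. If a model \eqref{cpmc} satisfies these conditional constraints for every $\m_0(\cdot)$, with $\B_k$ and $\Sig_k$ not depending on $\m_0(\cdot)$, then it is one of the models $p^{2,\theta}$.
\end{corollary}

\subsection{Exact filtering by one linear recursion}

\subsubsection{A general recursion}
Fix the observations, let $\bar\x$ be the column vector $(\x,1)$, and set
\begin{equation}
\Lam_k(r_k)=\int\bar\x_k\bar\x_k^T\,p^2(\x_k,r_k,\y_{0:k})\,{\rm d}\x_k .
\end{equation}
The lower right entry of this matrix is $\lambda_k(r_k)=p^2(r_k,\y_{0:k})$, and
\begin{equation}
\label{readout}
\frac{\sum_{r_k}\Lam_k(r_k)}{\sum_{r_k}\lambda_k(r_k)}=
\begin{bmatrix}\E(\x_k\x_k^T|\y_{0:k})&\E(\x_k|\y_{0:k})\\ \E(\x_k|\y_{0:k})^T&1\end{bmatrix}.
\end{equation}
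So it is enough to propagate $\Lam_k$. We do so under the hypothesis of \cite[Proposition 7]{PD} (see Appendix \ref{app-filter} for the proof).

\begin{proposition}
\label{prop-filter}
Suppose that the transitions of a model \eqref{cpmc} factorize as
\begin{equation}
\label{factor}
p^2(\z_k,r_k|\z_{k-1},r_{k-1})=\rho_k\,\Nor(\x_k;\C_k\x_{k-1}+\D_k;\Sig_k^{\x}),
\end{equation}
where $\rho_k$, $\C_k$, $\D_k$ and $\Sig_k^{\x}$ depend only on $\r_{k-1:k}$ and $\y_{k-1:k}$. Then
\begin{equation}
\label{recursion}
\Lam_k(r_k)=\sum_{r_{k-1}}\rho_k\left(\bar\C_k\Lam_{k-1}(r_{k-1})\bar\C_k^T+\lambda_{k-1}(r_{k-1})\bar\Sig_k\right),\quad
\bar\C_k=\begin{bmatrix}\C_k&\D_k\\ \zero&1\end{bmatrix},\quad
\bar\Sig_k=\begin{bmatrix}\Sig_k^{\x}&\zero\\ \zero&0\end{bmatrix}.
\end{equation}
\end{proposition}

\begin{remark}
The lower right entry of the term of index $r_{k-1}$ in \eqref{recursion} is $\rho_k\lambda_{k-1}(r_{k-1})=p^2(\r_{k-1:k},\y_{0:k})$. This gives $p^2(r_k|\y_{0:k})$ and $p^2(r_{k-1}|r_k,\y_{0:k})$. After division by $\lambda_k(r_k)$, the other blocks give $\E(\x_k|\y_{0:k},r_k)$ and $\E(\x_k\x_k^T|\y_{0:k},r_k)$. These are the four recursions of \cite[eqs. (55)--(58)]{PD}.
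\end{remark}

\subsubsection{Application to the constrained class}
Let $\theta$ be admissible and suppose that, for all $k\geq1$ and $\r_{k-1:k}$,
\begin{equation}
\label{condition}
\H_k^2\H_{k-1}=\H_k\F_k .
\end{equation}
The lower left block of $\B_k$ then vanishes. Let $\Sig_k^{ij}$ be the blocks of $\Sig_k$. Lemma \ref{lemma}(i), applied at the point $\z_k-\B_k\z_{k-1}$, gives \eqref{factor} with
\begin{equation}
\label{coefficients}
\begin{aligned}
\rho_k&=p^1(r_k|r_{k-1})\,\Nor(\y_k;\H_k^2\y_{k-1};\Sig_k^{22}),\\
\C_k&=\F_k-\F_k^2\H_{k-1},\\
\D_k&=\F_k^2\y_{k-1}+\Sig_k^{12}(\Sig_k^{22})^{-1}(\y_k-\H_k^2\y_{k-1}),\\
\Sig_k^{\x}&=\Sig_k^{11}-\Sig_k^{12}(\Sig_k^{22})^{-1}\Sig_k^{21}.
\end{aligned}
\end{equation}
These are the coefficients of \cite[Corollary 1]{PD}, where the first term of $\D_k$ is misprinted as $\F_k^2\y_k$.

The initial value $\Lam_0(r_0)=p^1(r_0,\y_0)\,\E(\bar\x_0\bar\x_0^T|\y_0,r_0)$ requires one Gaussian conditioning per regime. Each later step has $K^2$ terms, and each term requires one evaluation of a Gaussian pdf and a fixed number of operations on matrices of size at most $m+p$. Together with Corollary \ref{cor-class}, this proves the main result of \cite{PD}.

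\begin{theorem}
\label{main}
For every admissible $\theta$ which satisfies \eqref{condition}, the model $p^{2,\theta}$ meets requirements 1), 2) and 3). The exact values of $\Phi_0,\dots,\Phi_n$ are given by \eqref{readout}, \eqref{recursion} and \eqref{coefficients}, in $O((n+1)K^2(m+p)^3)$ operations.
\end{theorem}

\subsection{The model closest to the JMSS}

Condition \eqref{condition} leaves $\F_k^2$ free. To choose it, let
\begin{equation}
\J_k=\Q_k\H_k^T\S_k^{-1},\qquad \PP_k=\Q_k-\J_k\S_k\J_k^T .
\end{equation}
The next result contains \cite[Proposition 8]{PD} and does not require \eqref{condition}. It is proved in Appendix \ref{app-kl}.

\begin{proposition}
\label{prop-kl}
For every admissible $\theta$ and every horizon $n$,
\begin{equation}
\label{kl}
{\rm D}_{\rm KL}\big(p^{2,\theta}(\z_{0:n},\r_{0:n}),\,p^1(\z_{0:n},\r_{0:n})\big)=\frac12\sum_{k=1}^n\E\left(\ln\frac{\det\Gam_k}{\det\Sig_k}\right),
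\end{equation}
where the expectation is over the regimes. Fix matrices $\H_k^2$ such that $\Sig_k^{22}=\S_k-\H_k^2\R_{k-1}(\H_k^2)^T$ is positive definite, as it is for every admissible $\theta$. Then the choice
\begin{equation}
\label{optimal}
\F_k^2=\J_k\H_k^2
\end{equation}
is admissible, and it is the only admissible choice of $\F_1^2,\dots,\F_n^2$ which minimizes \eqref{kl}. For this choice, $\det\Gam_k/\det\Sig_k=\det\S_k/\det\Sig_k^{22}$.
\end{proposition}

\begin{remark}
It follows that a model as in Theorem \ref{main} exists if and only if \eqref{condition} has solutions for which the $\Sig_k^{22}$ are positive definite. Under \eqref{condition} and \eqref{optimal} we have $\Sig_k^{12}=\J_k\Sig_k^{22}$, and \eqref{coefficients} reduces to
\begin{equation}
\label{reduced}
\C_k=(\I-\J_k\H_k)\F_k,\qquad \D_k=\J_k\y_k,\qquad \Sig_k^{\x}=\PP_k .
\end{equation}
This is one Kalman step started from a known $\x_{k-1}$.
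\end{remark}

\section{A scalar illustration}
\label{sec-example}

Let $m=p=1$, $F_k=a(r_k)$ with $|a(r_k)|\leq1$, $H_k=b\neq0$, $Q_k=Q(r_k)$ and $R_k=R$, and write $S=R+b^2Q$. Condition \eqref{condition} forces $H_k^2=a$, and $\Sigma_k^{22}=S-a^2R$ is positive. So $F_k^2=abQ/S$ is admissible and optimal. By \eqref{coefficients} and \eqref{reduced}, the filter is the recursion \eqref{recursion} on $2\times2$ matrices with
\begin{equation}
\rho_k=p^1(r_k|r_{k-1})\,\Nor(y_k;ay_{k-1};S-a^2R),\qquad C_k=\frac{aR}{S},\qquad D_k=\frac{bQ}{S}\,y_k,\qquad \Sigma_k^{x}=\frac{QR}{S}.
\end{equation}
Each step contributes $-\frac12\E\ln(1-a^2R/S)$ to the KLD. For a single regime, this is the value found by direct calculation in \cite[Section IV-A]{PD}.

\section{Conclusion}

The models of Petetin and Desbouvries differ from the JMSS in one respect: the noise $\w_k$ keeps its law but is correlated with the previous observation noise $\v_{k-1}$. This description gives the physical properties, the characterization of the class and the KLD. Under \eqref{condition} the correlation removes $\x_{k-1}$ from the observation equation, and the forward equation becomes a closed linear recursion on moments of order at most two.

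\appendices

\section{Two facts on positive definite matrices}
\label{app-lemma}

The first fact is block elimination \cite{AM,HJ}. The second holds because the eigenvalues of $\P^{-1/2}\A\P^{-1/2}$ lie in $(0,1]$. We write $\A\preceq\P$ when $\P-\A$ is positive semidefinite.

\begin{lemma}
\label{lemma}
(i) Let $\Sig$ be positive definite, with blocks $\Sig^{ij}$, $i,j\in\{1,2\}$. Its Schur complement $\A=\Sig^{11}-\Sig^{12}(\Sig^{22})^{-1}\Sig^{21}$ is positive definite, $\A\preceq\Sig^{11}$, $\det\Sig=\det\A\,\det\Sig^{22}$, and
\[
\Nor(({\bf a},{\bf b});\zero;\Sig)=\Nor({\bf b};\zero;\Sig^{22})\,\Nor({\bf a};\Sig^{12}(\Sig^{22})^{-1}{\bf b};\A).
\]
(ii) If $\A$ is positive definite and $\A\preceq\P$, then $\det\A\leq\det\P$, with equality only if $\A=\P$.
\end{lemma}

\section{Proof of Proposition \ref{prop-class}}
\label{app-class}

In $p^{2,\theta}$, equation \eqref{key} reads $\w_k=\G_k\v_{k-1}+\eps_k$. Suppose that $\v_{k-1}\sim\Nor(\zero;\R_{k-1})$ is independent of $\x_{0:k-1}$, which is true for $k=1$. Then $\w_k$ is independent of $\x_{0:k-1}$, and
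\begin{equation}
\label{law-w}
\w_k\sim\Nor(\zero;\G_k\R_{k-1}\G_k^T+\Sig_k)=\Nor(\zero;\Gam_k).
\end{equation}
By \eqref{w}, the three variables $\x_{0:k-1}$, $\u_k\sim\Nor(\zero;\Q_k)$ and $\v_k\sim\Nor(\zero;\R_k)$ are independent. So $\v_k$ is independent of $\x_{0:k}$, and the induction continues. Thus $(\x_0,\u_1,\dots,\u_k,\v_k)$ has the same law as under $p^1$, and so has $(\x_{0:k},\y_k)$.

Conversely, \eqref{constraints} fixes the law of $\z_0$. It also says that $\u_k\sim\Nor(\zero;\Q_k)$ is independent of $\x_{k-1}$, and that $\v_k\sim\Nor(\zero;\R_k)$ is independent of $\x_k$. Taking means in \eqref{key} gives
\[
\zero=\Del_k\E(\x_{k-1})=\Del_k\F_{k-1}\cdots\F_1\m_0
\]
for every $\m_0$, hence $\Del_k=\zero$. Then $\w_k=\G_k\v_{k-1}+\eps_k$ is independent of $\x_{k-1}$, and by \eqref{w} so is $\v_k$. Being uncorrelated with both $\x_{k-1}$ and $\x_k$, the vector $\v_k$ is uncorrelated with $\u_k$. So $\w_k$ has covariance $\Gam_k$, and taking covariances in \eqref{key} gives $\Gam_k=\G_k\R_{k-1}\G_k^T+\Sig_k$. This proves \eqref{class}. \hfill$\blacksquare$

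\section{Proof of Proposition \ref{prop-filter}}
\label{app-filter}

Marginalizing \eqref{cpmc} and using \eqref{factor}, we get the forward equation
\[
p^2(\x_k,r_k,\y_{0:k})=\sum_{r_{k-1}}\rho_k\int\Nor(\x_k;\C_k\x_{k-1}+\D_k;\Sig_k^{\x})\,p^2(\x_{k-1},r_{k-1},\y_{0:k-1})\,{\rm d}\x_{k-1}.
\]
Multiply by $\bar\x_k\bar\x_k^T$ and integrate over $\x_k$ first, which is allowed because finite Gaussian mixtures have second moments. Since
\[
\int\bar\x_k\bar\x_k^T\,\Nor(\x_k;\C_k\x_{k-1}+\D_k;\Sig_k^{\x})\,{\rm d}\x_k=\bar\C_k\bar\x_{k-1}\bar\x_{k-1}^T\bar\C_k^T+\bar\Sig_k ,
\]
the integral over $\x_{k-1}$ gives \eqref{recursion}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop-kl}}
\label{app-kl}

The two models have the same regime law and the same initial pdf, so
\[
\ln\frac{p^{2,\theta}(\z_{0:n},\r_{0:n})}{p^1(\z_{0:n},\r_{0:n})}
=\sum_{k=1}^n\ln\frac{\Nor(\eps_k;\zero;\Sig_k)}{\Nor(\w_k;\zero;\Gam_k)}
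=\frac12\sum_{k=1}^n\left(\ln\frac{\det\Gam_k}{\det\Sig_k}+\w_k^T\Gam_k^{-1}\w_k-\eps_k^T\Sig_k^{-1}\eps_k\right).
\]
Under $p^{2,\theta}$ and given the regimes, both quadratic forms have mean $m+p$, by \eqref{law-w} and \eqref{pmc}. This proves \eqref{kl}.

It remains to maximize $\det\Sig_k$, separately for each $k$ and each pair $\r_{k-1:k}$. Let $\N=\F_k^2-\J_k\H_k^2$ and $\T=\left[\begin{smallmatrix}\I&-\J_k\\ \zero&\I\end{smallmatrix}\right]$. Then $\det\T=1$ and $\T\Gam_k\T^T={\rm diag}(\PP_k,\S_k)$. In particular $\PP_k$ is positive definite and $\det\Gam_k=\det\PP_k\det\S_k$. The blocks of $\T\G_k$ are $\N$ and $\H_k^2$, so by \eqref{class}
\[
\T\Sig_k\T^T=\begin{bmatrix}\PP_k-\N\R_{k-1}\N^T&-\N\R_{k-1}(\H_k^2)^T\\ -\H_k^2\R_{k-1}\N^T&\Sig_k^{22}\end{bmatrix}.
\]
If $\N=\zero$, this matrix is ${\rm diag}(\PP_k,\Sig_k^{22})$, so $\Sig_k$ is positive definite and $\det\Sig_k=\det\PP_k\det\Sig_k^{22}$. If $\N\neq\zero$ and $\Sig_k$ is positive definite, then $\N\R_{k-1}\N^T\neq\zero$, and Lemma \ref{lemma} gives
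\[
\det\Sig_k\leq\det(\PP_k-\N\R_{k-1}\N^T)\det\Sig_k^{22}<\det\PP_k\det\Sig_k^{22}.
\]
So the unique maximizer is $\N=\zero$, which is \eqref{optimal}. \hfill$\blacksquare$

\end{document}
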